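# The price of a one-sided descent lemma: Dimension-free complexity of finite sums with high-order majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\varepsilon$-stationary point of an average of $m$ functions, each satisfying the high-order descent lemma of Kabgani and Ahookhosh with power $p\in(1,2]$ and constant $L$. Their high-order forward-backward algorithm (HiFBA) needs $O(K_\varepsilon)$ full gradients, where $K_\varepsilon=L^{1/(p-1)}\Delta\,\varepsilon^{-p/(p-1)}$ and $\Delta$ is the initial gap. We prove that, in sufficiently high dimension and once $K_\varepsilon$ exceeds a constant, every randomized method needs $\Omega(mK_\varepsilon)$ component gradients. This holds even when the average has a Hölder continuous gradient. Hence no variance-reduction scheme improves the worst-case order of HiFBA on this class. We also determine the complexity when the components satisfy a reverse inequality with a constant $\ell\ge L$. Our bounds match up to factors depending only on $p$, except for a squared logarithm at $p=3/2$. For $p<3/2$, the complexity grows from $m+K_\varepsilon$ at $\ell=L$ to $mK_\varepsilon$ at $\ell=\infty$. For concave components with a convex regularizer, we show that HiFBA reduces its residual at an optimal cost for every $p>1$.

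**Keywords.** Nonconvex optimization · High-order descent lemma · Paraconcavity · Finite sums · Variance reduction · Lower complexity bounds

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\qquad f(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1.1}$$

where the $f_i$ are continuously differentiable and $g$ is a known regularizer. Except in Corollary 13, we take $g=0$.

Kabgani and Ahookhosh [7] built a majorization-minimization framework on the *high-order descent lemma*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac Lp\|y-x\|^p,\qquad\forall x,y\in\mathbb R^n.\tag{1.2}$$

They denote the class of such functions by $\mathcal M_L^p(\mathbb R^n)$ and identify it with paraconcavity. The distinctive feature of (1.2) is that it bounds the linearization error from above only [7, Remark 9(a)]. It therefore covers every smooth concave function, in addition to functions with Hölder continuous gradients. For $p>2$ it forces concavity. The exact form of their algorithm HiFBA is

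$$x^{k+1}\in\operatorname*{argmin}_{y}\Big\{\langle\nabla f(x^k),y-x^k\rangle+g(y)+\frac1{p\gamma}\|y-x^k\|^p\Big\},\qquad\gamma\in(0,L^{-1}).\tag{1.3}$$

Its sufficient decrease property needs nothing beyond (1.2). In terms of iterations, dropping the lower bound on the linearization error is free.

Several applications in [7], including $\ell_p$ regression and phase retrieval, are sums over data, so one iteration of (1.3) costs $m$ component gradients. When the $f_i$ have $L$-Lipschitz gradients, variance reduction lowers the total cost from $O(mL\Delta\varepsilon^{-2})$ to $O(m+\sqrt m\,L\Delta\varepsilon^{-2})$. The latter order is optimal under mean-squared smoothness [6, 9, 13]. Incremental majorization-minimization [10] and variance-reduced difference-of-convex methods [8] are likewise analyzed under two-sided smoothness of the surrogate errors or of the components. For $p=2$, Allen-Zhu [1] obtained upper bounds that distinguish upper from lower curvature.

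This raises the question of whether HiFBA admits a similar speed-up when each component satisfies only (1.2). To our knowledge, existing lower bounds do not answer it. The closest construction is the dense weak hiding instance, which Zhou [15, Appendix D] uses following Peng et al. It spreads each direction of a hard chain over all components, so that each link costs order $m$ queries. There, however, a gate multiplies a term of slope $\sqrt m$, which creates curvature of order $\sqrt m$ of both signs.

A second obstacle appears for $p<2$. The gradient of the standard chain of length $T$ [5] changes by order $\sqrt T$ over a distance of order $\sqrt T$. Its Hölder constant thus grows with $T$.

### 1.1 Contribution

Let $\nu:=p-1$. Suppose that $f_i\in\mathcal M_L^p(\mathbb R^n)$ and $-f_i\in\mathcal M_\ell^p(\mathbb R^n)$ with $L\le\ell\le\infty$. The value $\ell=\infty$ gives the assumption of [7], while $\ell=L$ amounts to Hölder continuity of the gradients. All statements concern the worst case over all dimensions, with $K_\varepsilon$ larger than a constant depending on $p$.

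**(i) A lower bound for high-order majorants.** For $p\in(1,2]$ and $\ell=\infty$, every randomized method needs $\Omega(mK_\varepsilon)$ queries (Theorem 9). HiFBA attains this order. The construction has two ingredients. The chain is arranged as a binary search tree, which makes its Hölder constant independent of its length. The information private to each component enters through a concave function, whose curvature is invisible to (1.2).

**(ii) The dependence on the missing inequality.** We prove lower bounds for every $\ell\ge L$ and match them with a variance-reduced HiFBA (Theorem 11). The resulting orders are as follows.

| | $\ell=L$ | $L\le\ell\le m^{p/2}L$ | $m^{p/2}L\le\ell\le\infty$ |
|---|---|---|---|
| $1<p<\frac32$ | $m+K_\varepsilon$ | $m+(\ell/L)^{2/p}K_\varepsilon$ | $mK_\varepsilon$ |
| $\frac32<p\le2$ | $m+m^{1-\frac1{2\nu}}K_\varepsilon$ | $m+m^{1-\frac1{2\nu}}(\ell/L)^{\frac1{p\nu}}K_\varepsilon$ | $mK_\varepsilon$ |

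At $p=3/2$ the two rows agree. The last column is then still exact, and the others hold up to a squared logarithm. For $p=2$ the complexity is $m+\min\{mL,\sqrt{mL\ell}\}\,\Delta\varepsilon^{-2}$. Our subject is the range $\ell>L$; the first column is included for comparison.

**(iii) Composite and stochastic problems.** For concave components and a convex regularizer, HiFBA reduces its residual at an optimal cost for every $p>1$ (Corollary 13). For $p=2$, the $\varepsilon^{-4}$ lower bound of stochastic optimization persists when every sample satisfies the descent lemma and can be queried repeatedly (Corollary 14).

### 1.2 Organization

Section 2 fixes the notation and the oracle model. Section 3 proves the lower bound, and Section 4 analyzes the matching method. Section 5 derives the consequences, and Section 6 concludes. Two routine arguments are placed in the appendices.

## 2 Preliminaries and notation

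Unless stated otherwise, $p\in(1,2]$, $\nu=p-1$, and $q=p/(p-1)$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. Norms are Euclidean, $\mathbf e_t$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $w_+$ is the positive part of $w$. Inequalities between vectors are componentwise.

For a $\mathcal C^1$ function or map $\Theta$ with Jacobian $J_\Theta$, the *linearization error* is

$$D_\Theta(x,y):=\Theta(y)-\Theta(x)-J_\Theta(x)(y-x).$$

It satisfies the chain rule

$$D_{\psi\circ\Theta}(x,y)=D_\psi(\Theta(x),\Theta(y))+\langle\nabla\psi(\Theta(x)),D_\Theta(x,y)\rangle.\tag{2.1}$$

If $J_\Theta$ is $\nu$-Hölder with constant $M$, then $\|D_\Theta(x,y)\|\le\frac Mp\|y-x\|^p$. A Jacobian that is bounded by $M$ and $M$-Lipschitz is $\nu$-Hölder with constant $2M$. The map $x\mapsto\|x\|^{p-2}x$ is $\nu$-Hölder with constant $2$.

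**Definition 1 (Problem class).** Let $0<L\le\ell\le\infty$ and $\Delta>0$. The class $\mathcal F(m,L,\ell,\Delta)$ consists of all tuples $(f_1,\dots,f_m)$ of $\mathcal C^1$ functions on some $\mathbb R^n$ whose average satisfies $f(0)-\inf f\le\Delta$ and for which

$$-\frac\ell p\|y-x\|^p\le D_{f_i}(x,y)\le\frac Lp\|y-x\|^p,\qquad\forall i,\ \forall x,y.\tag{2.2}$$

The left inequality is omitted when $\ell=\infty$.

**Definition 2 (Complexity).** A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A method knows $n$ and the parameters of the class, and it may choose its queries adaptively and at random. The *complexity* $\mathcal Q$ is the least $N$ for which some method, using at most $N$ queries, returns on every instance a point $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

We use the abbreviations

$$K_\varepsilon:=\frac{L^{1/\nu}\Delta}{\varepsilon^q},\qquad\kappa:=\min\Big\{m,\Big(\frac\ell L\Big)^{2/p}\Big\},\qquad B:=\max\Big\{\kappa,\ m\Big(\frac\kappa m\Big)^{\frac1{2\nu}}\Big\}.\tag{2.3}$$

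The maximum is attained by the first term for $p\le3/2$ and by the second for $p\ge3/2$.

For a random vector $X$, write $|X|_q:=(\mathbb E\|X\|^q)^{1/q}$. The next fact follows from Burkholder's square function inequality in Hilbert space [4] and the triangle inequality in $L^{q/2}$.

**Fact 3 (Martingale inequality).** If $q\ge2$ and $X_1,\dots,X_k$ are $\mathbb R^n$-valued martingale differences, then $|\sum_jX_j|_q^2\le(q-1)^2\sum_j|X_j|_q^2$.

## 3 Lower complexity bounds under high-order majorants

Fix $m\ge1$, a length $T=2^h$ with $h\ge1$, and a parameter $a\in[1,\sqrt m]$. The choice $a=1$ suffices for the one-sided class. Larger values trade lower curvature for upper curvature. The variables are

$$z=(u,z_1,\dots,z_m)\in(\mathbb R^T)^{m+1},\qquad y_i:=\sqrt m\,z_i.$$

The instance has $T$ stages. At stage $t$, component $i$ reveals only the coordinate $z_{i,t}$. Half of these $m$ coordinates must be found before $u_t$ becomes visible, and $u_t$ opens the next stage.

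### 3.1 A chain with a Hölder continuous gradient

Fix two nondecreasing $\mathcal C^\infty$ functions $\sigma,\rho:\mathbb R\to\mathbb R$ with the following properties:

- $\sigma=0$ on $(-\infty,2]$ and $\sigma=1$ on $[3,\infty)$;
- $\rho=0$ on $(-\infty,1]$, $\rho'=1$ on $[2,4]$, $\rho'\le1$ everywhere, and $\rho$ is constant on $[5,\infty)$.

In particular, $0\le\rho\le4$. Set

$$\theta:=\min\{\nu,\tfrac12\},\qquad R_k:=2^{k/(1+\theta)},\qquad\delta_0:=436,\qquad\delta_k:=2\delta_{k-1}+8R_k.$$

Since $\sum_k2^{-k}R_k<\infty$, we have $\delta_k\le C2^k$.

A *block of level* $k\in\{0,\dots,h\}$ is a set $I=\{j2^k+1,\dots,(j+1)2^k\}\subseteq\{1,\dots,T\}$. For $k\ge1$, let $I^-$ and $I^+$ be its left and right halves, and put

$$s_I:=\sigma\Big(\frac{u_{\max I^-}}{R_k}\Big),\qquad G_I:=R_k\,\rho\Big(\frac{u_{\max I^-}}{R_k}\Big)+R_k\,\rho\Big(\frac{u_{\max I}}{R_k}\Big).$$

For blocks of level $0$, define

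$$\Gamma_t:=\sigma\Big(\frac4m\sum_{j=1}^m\sigma(y_{j,t})\Big),\qquad F_{\{t\}}:=-\Gamma_t\,\rho\Big(3+\frac{u_t}4\Big),\qquad\pi^{\{t\}}:=\mathbf e_t.$$

For blocks of level $k\ge1$, define recursively

$$F_I:=(1-s_I)F_{I^-}+s_I(F_{I^+}-\delta_{k-1})-G_I,\qquad\pi^I:=(1-s_I)\pi^{I^-}+s_I\pi^{I^+}.\tag{3.1}$$

We write $F(z)$ and $\pi(u)$ for the objects attached to $\{1,\dots,T\}$. Thus $\pi(u)$ is the outcome of a smoothed binary search for the current stage. For $\beta\in\mathbb R^T$, put $F_I^\beta:=F_I+\langle\beta,\pi^I\rangle$.

**Lemma 4 (Fundamental properties of the chain).** The following statements hold.

**(a)** $\pi(u)$ is a probability vector, and $\pi_{t+1}(u)=0$ whenever $t<T$ and $u_t\le2$.

**(b)** Let $\|\beta\|_\infty\le216$ and let $I$ have level $k$. Then $216-\delta_k\le F_I^\beta\le216$ and $\nabla F_I^\beta\le0$. If $k\ge1$, then

$$-\nabla F_I^\beta\ \ge\ (1-s_I)(-\nabla F_{I^-}^\beta)+s_I(-\nabla F_{I^+}^\beta)+\nabla G_I.\tag{3.2}$$

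**(c)** The map $\pi$ is $C$-Lipschitz, and $J_\pi$ and $\nabla F$ are $\nu$-Hölder with constant $C$.

*Proof.* **(a)** The first claim is immediate from (3.1). There is a block $I$ with $t=\max I^-$ and $t+1\in I^+$. The weight $\pi_{t+1}$ is a product containing the factor $s_I$, which vanishes when $u_t\le2$.

**(b)** The functions $F_I^\beta$ obey the same recursion as the $F_I$. At level $0$ they are nonincreasing in every variable and take values in $[-220,216]$. Since $0\le G_I\le8R_k$, the bounds on the values follow by induction. They imply $F_{I^+}^\beta-\delta_{k-1}\le F_{I^-}^\beta$. Differentiating (3.1) and using $\nabla s_I\ge0$ gives (3.2). As $\nabla G_I\ge0$, induction also gives $\nabla F_I^\beta\le0$.

**(c)** See Appendix B. ∎

### 3.2 The components

For $w,y\in\mathbb R^T$, let

$$\psi(w):=\sqrt{1+\|w_+\|^2}-1,\qquad\omega(y):=\sqrt{1+\operatorname{dist}(y,[-4,4]^T)^2}-1.$$

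Both functions are convex. Their gradients have the form $v/\sqrt{1+\|v\|^2}$, where $v=w_+$ for $\psi$, and $v$ is $y$ minus its projection onto the cube for $\omega$. These gradients are $1$-Lipschitz and have norm at most $1$. Hence the linearization errors of $\psi$ and $\omega$ between points at distance $r$ lie in $[0,2r^p]$.

With $w=w(u):=12\pi(u)-6\cdot\mathbf 1$, define

$$H_i:=a\Big[\psi\Big(w+\frac{y_i}a\Big)-\psi(w)\Big],\qquad f_i:=F+\psi(-u-\mathbf 1)+\frac{3a}m\sum_{j=1}^m\omega(y_j)-H_i.\tag{3.3}$$

Only the last term depends on $i$. At most $11$ coordinates of $\pi$ exceed $1/12$, and all the other coordinates have $w_t\le-5$. Therefore

$$a\,\big\|(w+y/a)_+-w_+\big\|\le5\sqrt{11}\le17\qquad\text{whenever }\|y\|_\infty\le5.\tag{3.4}$$

**Lemma 5 (Regularity of the components).** Let $f$ be the average of the functions (3.3), and let $r=\|z'-z\|$.

**(a)** $-Ca(\sqrt m/a)^pr^p\le D_{f_i}(z,z')\le Car^p$ and $|D_f(z,z')|\le Car^p$.

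**(b)** $f(0)=0$ and $\inf f\ge-CT$.

**(c)** $\|\nabla f_i-\nabla f\|\le C\sqrt m$.

**(d)** There is $M=M(p,m,T)$ such that $\|\nabla f_i(z)\|\le M$ and $\langle\nabla f(z),z\rangle\ge-M$ for all $z$.

*Proof.* **(a)** Jensen's inequality gives

$$\frac1m\sum_j\|y_j'-y_j\|^p\le\Big(\frac1m\sum_j\|y_j'-y_j\|^2\Big)^{p/2}\le r^p.\tag{3.5}$$

By Lemma 4(c), (2.1) and (3.5), every term of $f_i$ other than $-a\psi(w+y_i/a)$ has a linearization error of absolute value at most $Car^p$.

For the remaining term, let $\Theta:=w+y_i/a$. Since $y_i$ is linear in $z$, we have $\|D_\Theta\|=12\|D_\pi\|\le Cr^p$. Moreover, $\|\Theta(z')-\Theta(z)\|\le Cr+\|y_i'-y_i\|/a$. Then (2.1) and $D_\psi\ge0$ yield

$$-Ca\big(r^p+a^{-p}\|y_i'-y_i\|^p\big)\le D_{f_i}(z,z')\le Car^p.$$

The first claim follows from $\|y_i'-y_i\|\le\sqrt m\,r$ and $a\le\sqrt m$. The second follows by averaging and (3.5).

**(b)** Every term vanishes at $0$. The function $\psi$ is $1$-Lipschitz in $w_+$. Applying (3.4) to the projection of $y_i$ onto the cube gives

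$$H_i\le\operatorname{dist}(y_i,[-4,4]^T)+17\le\omega(y_i)+18.$$

Hence $f\ge F-18\ge-CT$ by Lemma 4(b).

**(c)** We have $\|\nabla_{z_i}H_i\|\le\sqrt m$ and $\|\nabla_uH_i\|\le Ca\le C\sqrt m$.

**(d)** All terms in (3.3) have bounded gradients. Each partial derivative of $F$, and each partial derivative of $H_i$ in $u$, vanishes when the corresponding variable is outside a bounded interval. Their contribution to $\langle\nabla f(z),z\rangle$ is thus bounded. The term $\psi(-u-\mathbf 1)$ contributes a nonnegative amount. What remains is the average over $i$ of

$$3a\langle\nabla\omega(y_i),y_i\rangle-\langle\nabla\psi(w+y_i/a),y_i\rangle\ge\omega(y_i)-\|y_i\|\ge-4\sqrt T-1,$$

where we used convexity and $\omega(0)=0$. ∎

The upper bound in (a) is an instance of the composition rule [7, Proposition 14(d)]. The large factor $\sqrt m$ occurs only in the linear part of the inner map, so it does not affect the majorant.

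As in [5], we exclude stationary points by showing that the relevant contributions to the gradient have a common sign.

**Lemma 6 (Location of stationary points).** If $\|\nabla f(z)\|\le1/100$, then $u_{T-1}>1$.

*Proof.* We will use

$$\nabla_{z_i}f=\nabla_{z_i}F+\frac1{\sqrt m}\Big[3a\nabla\omega(y_i)-\nabla\psi\Big(w+\frac{y_i}a\Big)\Big].\tag{3.6}$$

*Step 1: few vectors $y_i$ are far from the cube.* Call $i$ *stray* if $\operatorname{dist}(y_i,[-4,4]^T)>1$. For such an index, $\nabla\omega(y_i)$ has norm at least $1/\sqrt2$ and is supported on the coordinates with $|y_{i,t}|>4$. On those coordinates $\nabla_{z_i}F$ vanishes. Hence

$$\|\nabla_{z_i}f\|\ge\frac{3a/\sqrt2-1}{\sqrt m}\ge\frac a{\sqrt m}.$$

So at most $10^{-4}m/a^2$ indices are stray. Every other index satisfies $\|y_i\|_\infty\le5$.

*Step 2: the terms $H_i$ act as a bounded shift.* At the given point, put

$$\beta:=-\frac{12a}m\sum_i\Big[\nabla\psi\Big(w+\frac{y_i}a\Big)-\nabla\psi(w)\Big].$$

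A bracket has norm at most $2$ if $i$ is stray, and at most $17/a$ otherwise, by (3.4). Step 1 gives $\|\beta\|\le12\cdot18=216$. With $\beta$ held fixed, we have at this point

$$\nabla_uf=\nabla_uF^\beta-\nabla\psi(-u-\mathbf 1).$$

Both $\nabla_uF^\beta$ and $-\nabla\psi(-u-\mathbf 1)$ are nonpositive, so each has norm at most $1/100$. In particular, $u\ge-2\cdot\mathbf 1$.

*Step 3: the search ends at a single stage.* Call a block $I$ *quiet* if $\|\nabla_uF_I^\beta(z)\|\le1/100$. The full block is quiet. If a block $I$ of level $k\ge1$ is quiet, then (3.2) and $\rho'=1$ on $[2,4]$ imply

$$u_{\max I^-}\notin[2R_k,4R_k]\qquad\text{and}\qquad u_{\max I}\notin[2R_k,4R_k].\tag{3.7}$$

By (3.2), one of two cases occurs:

- $u_{\max I^-}<2R_k$, $s_I=0$, and $I^-$ is quiet;
- $u_{\max I^-}>4R_k$, $s_I=1$, and $I^+$ is quiet.

We obtain quiet blocks $I_h\supset\dots\supset I_0=\{t\}$, and $\pi(u)=\mathbf e_t$. If $t=T$, the last step gives $u_{T-1}>4R_1>1$, as required.

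*Step 4: $t<T$ is impossible.* Let $k$ be the lowest level at which the left half was chosen. Then $t=\max I_k^-$, so $u_t<2R_k$. Also $t=\max I_j$ for all $j<k$. Since $R_{j+1}\le2R_j$, the intervals $[2R_j,4R_j]$ with $1\le j<k$ cover $[2R_1,2R_k)$. Thus (3.7) gives $-2\le u_t<2R_1\le4$.

It follows that $-\partial_{u_t}F_{\{t\}}=\Gamma_t/4$. Since $\{t\}$ is quiet, $\Gamma_t<1$. Hence more than $m/4$ indices have $y_{i,t}<3$, and at least $m/5$ of them are not stray.

For each of these indices, $(w+y_i/a)_+$ is supported on coordinate $t$, where it is at least $1$. Therefore $\partial_t\psi(w+y_i/a)\ge1/\sqrt2$. We also have $\partial_t\omega(y_i)\le0$ and $\partial_{z_{i,t}}F\le0$. By (3.6), $\partial_{z_{i,t}}f\le-1/\sqrt{2m}$. This gives $\|\nabla f(z)\|^2\ge1/10$, a contradiction. ∎

For a stage $t$ and a set $A\subseteq\{1,\dots,m\}$ with $|A|<m/2$, define the set of *known coordinates*

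$$S(t,A):=\{u_s:s<t\}\cup\{z_{j,s}:s<t,\ 1\le j\le m\}\cup\{z_{j,t}:j\in A\}.$$

Let $O(t,A)$ be the open set on which every other coordinate has absolute value less than $1/\sqrt m$.

**Lemma 7 (Information in one query).** On $O(t,A)$, the function $f_i$ depends only on the coordinates in $S(t,A)\cup\{z_{i,t}\}$.

*Proof.* On this set, the unknown coordinates satisfy $|u_s|<1$ and $|y_{j,s}|<1$. They do not affect $s_I$, $G_I$, $\pi$, $\omega(y_j)$, or $\psi(-u-\mathbf 1)$. For $s\ge t$, fewer than $m/2$ of the numbers $\sigma(y_{j,s})$ are nonzero, so $\Gamma_s=0$ and $F_{\{s\}}=0$. For $s<t$, the function $F_{\{s\}}$ involves only known coordinates.

Finally, Lemma 4(a) gives $w_s=-6$ for $s>t$. Thus $w_s+y_{i,s}/a<0$, and $H_i$ does not depend on $z_{i,s}$ for such $s$. ∎

### 3.3 Randomized methods

We now hide the coordinates by a random isometry and neutralize distant queries by a radial cutoff. Both devices are standard [5, 12]. We need to check that they preserve the one-sided bound.

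**Proposition 8 (A normalized hard family).** There is a constant $C_1=C_1(p)$ with the following property. For all $m,T,a$ as above, there are a dimension $n$ and a family of tuples $(\tilde f_1,\dots,\tilde f_m)$ on $\mathbb R^n$ such that:

**(a)** each tuple satisfies Lemma 5(a)–(c) with constant $C_1$;

**(b)** every method making fewer than $(T-1)m/2$ queries has, on some tuple, probability at most $1/2$ of returning $\hat x$ with $\|\nabla\tilde f(\hat x)\|\le1/300$.

*Proof.* Let $n_0=(m+1)T$, and let $U\in\mathbb R^{n\times n_0}$ have orthonormal columns. For a large $\Lambda=\Lambda(p,m,T)$, put

$$\Pi(x):=\big(1-\sigma(\|x\|/\Lambda)\big)x,\qquad W(x):=(\|x\|-\Lambda)_+^p,\qquad\tilde f_i(x):=f_i(U^\top\Pi(x))+W(x).$$

**(a)** The Jacobian of $\Pi$ is bounded by $C$ and is $C/\Lambda$-Lipschitz. At distance $r$ we thus have

$$\|D_\Pi\|\le C\min\{r,r^2/\Lambda\}\le C\Lambda^{-\nu}r^p.$$

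By Lemma 5(d), the second term of (2.1), applied to $f_i\circ(U^\top\Pi)$, is at most $r^p$ in absolute value once $\Lambda$ is large. The function $W$ is the $p$-th power of the distance to a ball, so $0\le D_W\le Cr^p$. Since also $W\ge0$ and $W(0)=0$, Lemma 5(a)–(c) carry over.

**(b)** Suppose that $\|\nabla\tilde f(x)\|\le1/300$. For $\|x\|\ge2\Lambda$ we have $\|\nabla\tilde f(x)\|\ge\Lambda^\nu-CM>1$ if $\Lambda$ is large. Hence $\|x\|<2\Lambda$ and

$$\nabla\tilde f(x)=U\nabla f(z)+\nabla W(x),\qquad z:=U^\top x=U^\top\Pi(x).$$

The vector $\nabla W(x)$ is a nonnegative multiple of $x$ and vanishes unless $\|x\|>\Lambda$. Taking the inner product with $x$ and using Lemma 5(d) gives $\|\nabla W(x)\|\le1/300+M/\Lambda$. For $\Lambda\ge300M$ we conclude that $\|\nabla f(z)\|\le1/100$. By Lemma 6,

$$\text{the coordinate }u_{T-1}\text{ of }U^\top\Pi(x)\text{ exceeds }1.\tag{3.8}$$

Now draw $U$ uniformly at random. Fix the random seed of a method making $N<(T-1)m/2$ queries. Attach to its run a state $(t,A)$, initially $(1,\emptyset)$. Each query adds its index to $A$. If this makes $|A|\ge m/2$, the state becomes $(t+1,\emptyset)$. Each stage takes at least $m/2$ queries, so $u_{T-1}$ never becomes known.

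Consider the *ideal run*, in which a query is answered using the function obtained from $\tilde f_i$ by setting to zero all columns of $U$ that are unknown after the update of the state.

Fix a sequence of $k$ indices. It determines the state $(t,A)$ after $k$ queries. Whether the ideal run begins with this sequence, and if so its next point $x$, depend only on the columns in $S(t,A)$. Given those columns, every other column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $n-n_0$. Since $\|\Pi(x)\|\le3\Lambda$, Chebyshev's inequality bounds the conditional probability as follows:

$$\mathbb P\big(|\langle U_j,\Pi(x)\rangle|\ge m^{-1/2}\big)\le\frac{9\Lambda^2m}{n-n_0}.$$

Take a union bound over the columns, the $N$ queries, and the output. For $n$ large in terms of $p,m,T$, with probability at least $1/2$ all these points satisfy $U^\top\Pi(x)\in O(t,A)$ for the current state. On this event, Lemma 7 and induction show that the real and ideal runs coincide, and the output violates (3.8). Averaging over the seed gives a matrix $U$ with the stated property. ∎

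**Theorem 9 (Lower bound).** Let $p\in(1,2]$, $L\le\ell\le\infty$, and $K_\varepsilon\ge C$. Then

$$\mathcal Q\ge c\,(m+BK_\varepsilon).$$

In particular, $\mathcal Q\ge c\,mK_\varepsilon$ when $\ell=\infty$. The bound remains valid on the subclass whose average satisfies $|D_f(x,y)|\le\frac Lp\|y-x\|^p$.

*Proof.* Let $m'\le m$ be a positive integer and let $a\in[1,\sqrt{m'}]$ satisfy $(\sqrt{m'}/a)^p\le\ell/L$. Take the family of Proposition 8 with $m'$ components and rescale it to

$$x\mapsto600\,\varepsilon\lambda\,\tilde f_i(x/\lambda),\qquad\lambda:=\Big(\frac{600\,pC_1a\,\varepsilon}L\Big)^{1/\nu}.$$

Repeat each component $\lfloor m/m'\rfloor$ times, and let the remaining components be zero. The new average is $600\,\alpha\varepsilon\lambda\,\tilde f(x/\lambda)$ for some $\alpha\in[1/2,1]$. Hence an $\varepsilon$-stationary point of it gives a $1/300$-stationary point of $\tilde f$.

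By the choice of $\lambda$, both (2.2) and the two-sided bound on the average hold. The initial gap is at most $600\,C_1\varepsilon\lambda T$. This is at most $\Delta$ whenever $T\le c_1a^{-1/\nu}K_\varepsilon$, for a suitable $c_1=c_1(p)$.

If $c_1a^{-1/\nu}K_\varepsilon\ge2$, take the largest admissible power of two for $T$. Proposition 8 gives

$$\mathcal Q\ge c\,m'a^{-1/\nu}K_\varepsilon.\tag{3.9}$$

Otherwise, (3.9) follows from the bound $\mathcal Q\ge m/2$ of Lemma A.1.

The choices $(m',a)=(\lfloor\kappa\rfloor,1)$ and $(m',a)=(m,\sqrt{m/\kappa})$ are both admissible. They give the two terms in the definition of $B$. Together with Lemma A.1, this proves the theorem. ∎

## 4 A variance-reduced high-order forward-backward method

Hölder continuity alone would bound the variation of a component gradient by a multiple of $\ell$. The next lemma reduces this factor to $\ell^{1/p}L^{1/q}$, at the cost of a linearization error that can be charged to the decrease of $f$. It is a Hölder analogue of the quadratic estimates behind [1].

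**Lemma 10 (Variation of the gradients).** If (2.2) holds with $L\le\ell<\infty$, then

$$\frac1m\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|^q\le q(3\ell)^{q/p}\Big(\frac{2L}p\|y-x\|^p-D_f(x,y)\Big).$$

*Proof.* Bound $f_i(y+v)$ from below at $y$ and from above at $x$. Since $\|y-x+v\|^p\le2\|y-x\|^p+2\|v\|^p$ and $\ell+2L\le3\ell$, we obtain

$$\langle\nabla f_i(y)-\nabla f_i(x),v\rangle-\frac{3\ell}p\|v\|^p\le\frac{2L}p\|y-x\|^p-D_{f_i}(x,y).$$

The supremum of the left side over $v$ is $q^{-1}(3\ell)^{-q/p}\|\nabla f_i(y)-\nabla f_i(x)\|^q$. Averaging over $i$ completes the proof. ∎

The method replaces the gradient in (1.3) by a recursive estimator [6, 11] organized along dyadic time scales. Nested and tree-based estimators of this kind appear in [3, 14].

> **Algorithm 1 (Variance-reduced HiFBA).** Choose integers $K\ge1$ and $J\ge0$ and batch sizes $b_0,\dots,b_{J-1}$. Set $x^0=0$ and $\gamma=1/(2L)$. For $k=0,\dots,K-1$:
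>
> 1. If $2^J$ divides $k$, set $v^k=\nabla f(x^k)$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $k$, and let $k'=k-2^j$. Draw a batch $\mathcal B_k$ of $b_j$ independent uniform indices and set
> $$v^k=v^{k'}+\frac1{b_j}\sum_{i\in\mathcal B_k}\big(\nabla f_i(x^k)-\nabla f_i(x^{k'})\big).$$
> 3. Set $x^{k+1}=\operatorname*{argmin}_y\big\{\langle v^k,y-x^k\rangle+\frac1{p\gamma}\|y-x^k\|^p\big\}$.
>
> Return one of $x^0,\dots,x^{K-1}$, chosen uniformly at random.

For $J=0$ this is exact HiFBA with $g=0$.

**Theorem 11 (Upper bound).** Let $p\in(1,2]$, $L\le\ell\le\infty$, and $K_\varepsilon\ge1$. With suitable parameters, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $2/3$. It uses at most $C(m+BK_\varepsilon)$ queries if $p\ne3/2$, and at most $C\big(m+BK_\varepsilon\log_2^2(2m/\kappa)\big)$ queries if $p=3/2$.

*Proof.* Dividing the functions and $\varepsilon$ by $L$ leaves $K_\varepsilon$ and $\kappa$ unchanged, so assume $L=1$. Let $J\ge0$ be the least integer with $2^J\ge m/B$. For a constant $C_2=C_2(p)\ge1$ fixed below, put

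$$\Sigma:=\sum_{j<J}2^{j(\nu-1/2)},\qquad b_j:=\big\lceil C_2\,\kappa\,\Sigma\,2^{j(\nu+1/2)}\big\rceil.$$

Write $d^k=x^{k+1}-x^k$, $e^k=v^k-\nabla f(x^k)$, and $\mathcal E=\sum_{k<K}\mathbb E\|e^k\|^q$. There are finitely many sample paths, so $\mathcal E<\infty$.

*Descent.* Step 3 gives $v^k=-2\|d^k\|^{p-2}d^k$. By (1.2) and Young's inequality,

$$f(x^{k+1})\le f(x^k)+\langle v^k-e^k,d^k\rangle+\frac1p\|d^k\|^p\le f(x^k)-\frac2q\|d^k\|^p+\frac1q\|e^k\|^q.$$

Summing and using $\|v^k\|^q=2^q\|d^k\|^p$ yields

$$\sum_{k<K}\mathbb E\|d^k\|^p+\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^q\le C(\Delta+\mathcal E).\tag{4.1}$$

*Estimation error.* We claim that $\mathcal E\le\Delta$. If $\kappa=m$, then $J=0$ and $\mathcal E=0$. Assume therefore that $\kappa=\ell^{2/p}<m$.

For a positive multiple $k<K$ of $2^j$, let $k'=k-2^j$ and

$$V_{k,j}:=\frac1m\sum_i\|\nabla f_i(x^k)-\nabla f_i(x^{k'})\|^q.$$

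Lemma 10 and Young's inequality give

$$V_{k,j}\le q3^{q/p}\kappa^{q/2}\Big(3\|x^k-x^{k'}\|^p+\|\nabla f(x^{k'})\|^q+f(x^{k'})-f(x^k)\Big).$$

By Hölder's inequality, $\|x^k-x^{k'}\|^p\le2^{j\nu}\sum_{k'\le s<k}\|d^s\|^p$. When we sum over these multiples $k$, the function values telescope to at most $\Delta$. Hence (4.1) implies

$$\sum_k\mathbb EV_{k,j}\le C\kappa^{q/2}2^{j\nu}(\Delta+\mathcal E).\tag{4.2}$$

At a step of type 2, write $e^k=e^{k'}+\xi^k$, and call $j$ the level of $\xi^k$. The noise $\xi^k$ has conditional mean zero. It is an average of $b_j$ martingale differences, so Fact 3 gives

$$|\xi^k|_q^2\le C\,b_j^{-1}(\mathbb EV_{k,j})^{2/q}.$$

Unrolling the recursion writes each $e^k$ as a sum of noises with deterministic indices, at most one from each level. A noise of level $j$ occurs in at most $2^j$ of these sums. Apply Fact 3 to each $e^k$, then the triangle inequality in $\ell^{q/2}$, and then (4.2). Since $2(1+\nu)/q=2\nu$, we get

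$$\mathcal E^{2/q}\le C\sum_{j<J}\frac1{b_j}\Big(2^j\sum_k\mathbb EV_{k,j}\Big)^{2/q}\le C\kappa(\Delta+\mathcal E)^{2/q}\sum_{j<J}\frac{2^{2j\nu}}{b_j}\le\frac C{C_2}(\Delta+\mathcal E)^{2/q}.$$

Here $C$ does not depend on $C_2$. A large $C_2$ gives $\mathcal E\le(\Delta+\mathcal E)/2$, which proves the claim.

By (4.1), the output satisfies $\mathbb E\|\nabla f(\hat x)\|^q\le C\Delta/K$. Markov's inequality gives the required probability for $K=\lceil3CK_\varepsilon\rceil$.

*Cost.* There are at most $1+K2^{-J}$ full gradients and at most $K2^{-j}$ batches of level $j$. The number of queries is thus at most $m+K(B+C\kappa\Sigma^2)$. It remains to bound $\kappa\Sigma^2$.

- If $\nu<1/2$, then $\Sigma\le C$ and $\kappa=B$.
- If $\nu>1/2$, then $\kappa\Sigma^2\le C\kappa(m/B)^{2\nu-1}=CB$.
- If $\nu=1/2$, then $\kappa=B$ and $\Sigma=J\le\log_2(2m/\kappa)$. ∎

## 5 Optimality of HiFBA

Theorems 9 and 11 together give the table of Subsection 1.1.

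**Corollary 12 (Minimax complexity).** Let $p\in(1,2]$, $L\le\ell\le\infty$, and $K_\varepsilon\ge C$.

**(a)** If $p\ne3/2$, then $c(m+BK_\varepsilon)\le\mathcal Q\le C(m+BK_\varepsilon)$.

**(b)** If $\ell\ge m^{p/2}L$, then $c\,mK_\varepsilon\le\mathcal Q\le C\,mK_\varepsilon$, and exact HiFBA attains this order.

For $p>2$, the smooth part in [7] is concave and a regularizer is essential. Stationarity is then measured by the residual $R_{\gamma,p}(x):=x-x^+$, where $x^+$ is the result of one step of (1.3) from $x$.

**Corollary 13 (Concave components).** Let $p>1$, $\gamma>0$, and $\eta>0$, with $\gamma\Delta\eta^{-p}\ge C$. Consider (1.1) in arbitrary dimension, with concave $\mathcal C^1$ components, a known proper lsc convex function $g$, and $\varphi(0)-\inf\varphi\le\Delta$. The worst-case number of queries needed to find $x$ with $\|R_{\gamma,p}(x)\|\le\eta$, with probability at least $2/3$, is of order $m\gamma\Delta\eta^{-p}$. Exact HiFBA attains this order.

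*Proof.* By concavity, $\varphi(x^+)\le\varphi(x)-\frac1{p\gamma}\|R_{\gamma,p}(x)\|^p$. This gives the upper bound.

For the lower bound, let $\mu=\eta^{p-2}/\gamma$ and $g=\frac\mu2\|\cdot\|^2$. Take any instance $(\phi_i)$ of $\mathcal F(m,\mu,\infty,\Delta)$ with power $2$. Then $f_i:=\phi_i-g$ is concave, and $\varphi$ is the average of the $\phi_i$. With $R=R_{\gamma,p}(x)$, the optimality condition for (1.3) reads

$$\nabla\varphi(x)=\mu R+\gamma^{-1}\|R\|^{p-2}R.$$

Hence $\|R\|\le\eta$ implies $\|\nabla\varphi(x)\|\le2\mu\eta$. Theorem 9, with power $2$ and $\varepsilon=2\mu\eta$, shows that at least $c\,m\Delta/(\mu\eta^2)=c\,m\gamma\Delta\eta^{-p}$ queries are needed. ∎

**Corollary 14 (Bounded noise).** Let $p\in(1,2]$, $K_\varepsilon\ge C$, and $\varsigma\ge C\varepsilon$. For a suitable $m$, every method needs at least $c\,\varsigma^2\varepsilon^{-2}K_\varepsilon$ queries on the instances of $\mathcal F(m,L,\infty,\Delta)$ that satisfy $\|\nabla f_i(x)-\nabla f(x)\|\le\varsigma$ for all $i$ and $x$.

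*Proof.* Use $(m',a)=(m,1)$ in the proof of Theorem 9. The assumption on $K_\varepsilon$ allows $T\ge2$. By Proposition 8(a), the rescaled components satisfy $\|\nabla f_i-\nabla f\|\le600\,C_1\varepsilon\sqrt m$. Take $m=\lfloor\varsigma^2/(600\,C_1\varepsilon)^2\rfloor$. ∎

**Remark 15.** For $p=2$, this is the order $L\Delta\varsigma^2\varepsilon^{-4}$ of stochastic gradient descent. Arjevani et al. [2] proved that order optimal when the individual samples need not be smooth, and proved $\varepsilon^{-3}$ optimal under mean-squared smoothness. Corollary 14 shows that a descent lemma for every sample does not suffice for the faster rate.

## 6 Conclusion

The one-sided high-order descent lemma gives HiFBA the same iteration bound as Hölder smoothness does. For finite sums in high dimension, however, the two assumptions lead to different costs. Under the one-sided assumption, a full pass over the data at every iteration is optimal in order. Under the two-sided assumption with $p<3/2$, a bounded amortized number of queries per iteration suffices after one initial pass. Corollary 12 describes the transition between these cases for $g=0$.

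Three questions remain open here: whether the logarithmic factor at $p=3/2$ is necessary, how small the dimension of a hard instance can be, and what the dependence on a finite $\ell$ is when $g\ne0$.

## Appendix A. Auxiliary results

**Lemma A.1 (One pass is necessary).** If $K_\varepsilon\ge C$, then $\mathcal Q\ge m/2$, even on instances with $0\le D_{f_i}(x,y)\le\frac Lp\|y-x\|^p$.

*Proof.* On $\mathbb R^m$, let

$$f_i(x)=4\varepsilon\sqrt m\,\zeta_ix_i+\frac L{2p}\|x\|^p,$$

where the $\zeta_i$ are independent uniform signs. The bounds on $D_{f_i}$ hold. The initial gap is $q^{-1}(4\varepsilon)^q(2/L)^{1/\nu}$, which is at most $\Delta$ when $K_\varepsilon\ge C$.

After fewer than $m/2$ queries, more than $m/2$ signs are unseen. They are independent and uniform given the run. With probability at least $1/2$, at least half of them satisfy $\zeta_i\hat x_i\ge0$. For each such index, $|\partial_if(\hat x)|\ge4\varepsilon/\sqrt m$. In that case $\|\nabla f(\hat x)\|\ge2\varepsilon$. ∎

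## Appendix B. Omitted proofs

*Proof of Lemma 4(c).* For a block of level $k\ge1$ we have

$$\|\nabla s_I\|\le\frac C{R_k},\qquad\|\nabla^2s_I\|\le\frac C{R_k^2},\qquad\|\nabla G_I\|\le2,\qquad\|\nabla^2G_I\|\le\frac C{R_k}.$$

Differentiating (3.1) gives

$$J_{\pi^I}=(1-s_I)J_{\pi^{I^-}}+s_IJ_{\pi^{I^+}}+(\pi^{I^+}-\pi^{I^-})\nabla s_I^\top.$$

The first two terms form a convex combination. The bound on the Jacobian therefore increases by at most $C/R_k$ at level $k$, and stays below $C$ because $\sum_kR_k^{-1}<\infty$. Given this, its Lipschitz constant also increases by at most $C/R_k$ per level. This proves the claims on $\pi$.

We turn to $F$. As a function of $z$, the expression $\frac1m\sum_j\sigma(\sqrt m\,z_{j,t})$ has a gradient of norm at most $\sup\sigma'$. Its Hessian is diagonal, with entries bounded by $\sup|\sigma''|$. Hence $F_{\{t\}}$ has gradient and Hessian bounded by $C$, uniformly in $m$.

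At level $k\ge1$,

$$\nabla F_I=(1-s_I)\nabla F_{I^-}+s_I\nabla F_{I^+}+E_I,\qquad E_I:=(F_{I^+}-F_{I^-}-\delta_{k-1})\nabla s_I-\nabla G_I.$$

Lemma 4(b) with $\beta=0$ gives $\|E_I\|\le C2^k/R_k=CR_k^\theta$. Summing a geometric series, we get $\|\nabla F_I\|\le CR_k^\theta$. It follows that $E_I$ is Lipschitz with constant

$$C\big(R_k^{\theta-1}+2^kR_k^{-2}+R_k^{-1}\big)\le CR_k^{\theta-1}.$$

Let $\mu_k(r)$ be the supremum of $\|\nabla F_I(z)-\nabla F_I(z')\|$ over blocks of level $k$ and points with $\|z-z'\|\le r$. Since $|s_I(z)-s_I(z')|\le C\min\{1,r/R_k\}$, the estimates above yield

$$\mu_0(r)\le C\min\{1,r\},\qquad\mu_k(r)\le\mu_{k-1}(r)+CR_k^\theta\min\{1,r/R_k\}.$$

The $R_k$ grow geometrically and $0<\theta<1$. Splitting the sum at $R_k=r$ gives

$$\mu_h(r)\le C\sum_{k\ge0}R_k^\theta\min\{1,r/R_k\}\le C\min\{r,r^\theta\}\le Cr^\nu,$$

where the last step uses $\theta\le\nu\le1$. ∎
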